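# A Short Proof of the Recovery Theorem for Semidefinite Relaxations of the Power Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract—** The classical power flow problem for an $n$-bus network consists of $2n-1$ quadratic equations in the complex bus voltages. Madani, Lavaei and Baldick relaxed it to a semidefinite program (SDP). They showed that, wherever the Jacobian is non-singular, an explicit matrix inequality describes the interior of the set of voltages that the SDP recovers. Their proof uses strong duality, eigenvalue perturbation and the inverse function theorem. This paper proves the same theorem with none of these tools, for arbitrary Hermitian constraint and objective matrices. One inclusion comes from taking a convergent subsequence, and the other from completing a square. We also give a short proof that all voltages near the flat profile are recovered when the objective matrix is positive semidefinite with null space spanned by that profile. This second result assumes a network without shunts, with nonnegative reactances, whose lines of positive reactance connect all buses.

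## I. INTRODUCTION

The power injections and squared voltage magnitudes of an AC network with $n\ge 2$ buses are Hermitian forms in the voltage vector. Determining the state of the network from $m$ such quantities therefore amounts to the problem

$$\text{find } V\in\mathbb C^n\quad\text{subject to}\quad \mathcal A(VV^*)=X, \tag{1}$$

where $\mathcal A(W)=(\langle W,M_1\rangle,\dots,\langle W,M_m\rangle)$ for given Hermitian matrices $M_1,\dots,M_m$.

### A. Semidefinite Programming Relaxation

Madani, Lavaei and Baldick [1] proposed to choose a Hermitian matrix $M$ and replace (1) by

$$\text{minimize } \langle W,M\rangle\quad\text{subject to}\quad \mathcal A(W)=X,\quad W\succeq0. \tag{2}$$

*Definition 1:* A nonzero vector $V$ is *recoverable* if $VV^*$ is the only minimizer of (2) for $X=\mathcal A(VV^*)$. The set of recoverable vectors, written $\mathcal M_V(M)$ in [1], is denoted here by $\mathcal R(M)$.

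The main theorem of [1] describes the interior of $\mathcal R(M)$ at the points where the Jacobian of (1) is non-singular. The approach has been extended to noisy data [2], line measurements [3] and polynomial systems [4].

To our knowledge, the shortest argument for the sufficiency half of the theorem is the dual certificate argument, as streamlined by Cifuentes, Agarwal, Parrilo and Thomas [5, Lemma 2.4 and Proposition 3.2]. It combines complementary slackness with the continuity of multipliers and eigenvalues. For the necessity half, we know of no simpler argument than that of [1]. It needs an optimal dual solution, whose existence is a delicate matter in rank-one problems [6], and then applies the inverse function theorem to exclude a second null vector.

### B. Classical Power Flow Problem

In the classical power flow (PF) problem, bus 1 is the slack bus and every other bus is of type PV or PQ. With $P_k+\mathbf iQ_k$ denoting the injection at bus $k$, the $m=2n-1$ specified quantities are:

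- $|V_1|^2$ at the slack bus,
- $P_k$ and $|V_k|^2$ at each PV bus,
- $P_k$ and $Q_k$ at each PQ bus.

To apply the main theorem at the flat profile $\mathbf 1=(1,\dots,1)^T$, one must know that the Jacobian is non-singular there. In [1], this is derived from the weighted matrix-tree theorem, Cauchy interlacing and a Schur complement.

### C. Contributions

We prove the three theorems of [1], under the same numbers, without forming the dual of (2). The central step is the identity

$$(V-th)(V-th)^*+t\,(Z+Vh^*+hV^*)=VV^*+t^2hh^*+tZ,\qquad t\in\mathbb R. \tag{3}$$

When the matrix inequality of [1] fails at $V$, this identity exhibits a ray of non-recoverable vectors $V-th$, each with an explicit competing matrix. It takes the place of both strong duality and the inverse function theorem. A single limit gives optimality, uniqueness and openness in the other direction, and a single sum over the lines settles the Jacobian at $\mathbf 1$. Apart from linear algebra, the proofs of Theorems 1 and 2 use only the compactness of a sphere.

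Several ingredients are borrowed. Null space conditions for recovering positive semidefinite matrices appear in [7]–[9]. The closest is [8, Lemma 28], which states the condition of our Lemma 3, for real matrices and without an objective, as a sufficient condition for recovering one matrix. Splitting a matrix along the tangent space of the rank-one matrices, and pairing the remainder with a certificate, is standard in low-rank recovery [10]. The sum over lines is an instance of Tellegen's theorem [11]. What we have not seen elsewhere is the use of (3) to show that the null space condition describes exactly the *interior* of $\mathcal R(M)$.

### D. Notations

The real space of $n\times n$ Hermitian matrices is $\mathbb H^n$, with inner product $\langle A,B\rangle=\operatorname{trace}\{AB\}$ and norm $\|\cdot\|_F$. For $V\ne0$, the orthogonal projector onto $V^\perp$ is $\Pi_V=I-VV^*/\|V\|^2$. The phase reference is fixed by the real hyperplane

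$$\mathcal S=\{V\in\mathbb C^n\mid V_1\in\mathbb R\},$$

which is identified with $\mathbb R^{2n-1}$ through real and imaginary parts. Interiors are taken in $\mathbb C^n$. Since $\mathcal R(M)$ is invariant under a global phase shift, taking them in $\mathcal S$ makes no difference at points with $V_1\neq0$.

## II. PRELIMINARIES

For $V,h\in\mathbb C^n$, put

$$T_V(h)=Vh^*+hV^*,\qquad \mathcal T_V=\{T_V(h)\mid h\in\mathbb C^n\}.$$

For $A\in\mathbb H^n$, the derivative of $V^*AV$ in the direction $h$ is

$$\langle T_V(h),A\rangle=2\operatorname{Re}\{h^*AV\}. \tag{4}$$

In particular, $A\perp\mathcal T_V$ if and only if $AV=0$. For $V\ne0$ we have $\Pi_VT_V(h)\Pi_V=0$, and expanding $\Pi_VD\Pi_V$ shows that every $D\in\mathbb H^n$ splits as

$$D=\Pi_VD\Pi_V+T_V(h),\qquad h=\frac{DV}{\|V\|^2}-\frac{V^*DV}{2\|V\|^4}\,V. \tag{5}$$

The objects in the next definition are those of [1].

*Definition 2:* Let $m=2n-1$, and let $\nabla$ denote the gradient on $\mathcal S$. Let $J(V)$ be the square matrix with columns $\nabla(V^*M_iV)$, and let $\mathcal J$ be the set of $V\in\mathcal S$ at which it is non-singular. For $V\in\mathcal J$, put

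$$\Lambda=-J(V)^{-1}\nabla(V^*MV),\qquad f(V,M)=M+\sum_{i=1}^m\Lambda_iM_i.$$

By (4), $J(V)^T$ is the matrix of the real-linear map $\mathcal A\circ T_V:\mathcal S\to\mathbb R^m$. The following lemma removes the coordinates from Definition 2.

*Lemma 1:* If $V\in\mathcal J$, then $V_1\neq0$, the map $\mathcal A:\mathcal T_V\to\mathbb R^m$ is bijective, and $f(V,M)V=0$.

*Proof:* We have $V\ne0$ because $J(0)=0$. Since $T_V(\mathbf iV)=0$ and $\mathcal A\circ T_V$ is bijective on $\mathcal S$, the vector $\mathbf iV$ lies outside $\mathcal S$. Hence $V_1\ne0$ and $\mathbb C^n=\mathcal S\oplus\mathbb R\,\mathbf iV$. It follows that $T_V(\mathcal S)=\mathcal T_V$, which gives the bijection. The choice of $\Lambda$ makes the quadratic form of $f(V,M)$ stationary on $\mathcal S$ at $V$. Thus $f(V,M)\perp\mathcal T_V$ by (4), that is, $f(V,M)V=0$. ∎

## III. MAIN RESULTS

### A. Invertibility

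The physics of the network enters only through the following assumption.

*Assumption 1:* There are no shunt elements, and each line $\{k,l\}$ is a nonzero series impedance $r_{kl}+\mathbf ix_{kl}=1/y_{kl}$ with $x_{kl}\ge0$. The lines with $x_{kl}>0$ connect all buses.

The hypotheses listed in [1] ask for a connected network with nonnegative resistances and inductances, but the proof of Lemma 1 there takes every line to have positive reactance. Assumption 1 is weaker than what that proof uses. Some positivity is necessary, as Example 2 shows.

Under Assumption 1, the admittance matrix $Y$ satisfies

$$Y\mathbf 1=0,\qquad h^*Yh=\sum_{\{k,l\}}y_{kl}\,|h_k-h_l|^2, \tag{6}$$

and the injections are $P_k+\mathbf iQ_k=V_k\overline{(YV)_k}$.

*Lemma 2:* For the classical PF problem under Assumption 1, $\mathbf 1\in\mathcal J$.

*Proof:* Suppose that all specified quantities have zero derivative at $\mathbf 1$ in a direction $h\in\mathcal S$, and put $c=Yh$. The derivatives of $|V_k|^2$ and $P_k+\mathbf iQ_k$ are $2\operatorname{Re}\{h_k\}$ and $\overline{c_k}$. Hence $h_1=0$ at the slack bus, $c_k=0$ at a PQ bus, and both $h_k$ and $c_k$ are purely imaginary at a PV bus. In every case $\overline{h_k}c_k$ is real, so

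$$0=\operatorname{Im}\{h^*Yh\}=-\sum_{\{k,l\}}\frac{x_{kl}}{r_{kl}^2+x_{kl}^2}\,|h_k-h_l|^2 .$$

Thus $h_k=h_l$ across every line of positive reactance, and $h=h_1\mathbf 1=0$. ∎

### B. Region of Recoverable Voltages

For $\varepsilon\ge0$, let $\mathcal D_\varepsilon$ consist of the positive semidefinite matrices whose two smallest eigenvalues add up to more than $\varepsilon$, and write $\mathcal D=\mathcal D_0$. The three theorems below are due to [1]. Their proofs are collected in Subsection III-C.

**Theorem 1:** Let $m=2n-1$. For arbitrary $M,M_1,\dots,M_m\in\mathbb H^n$,

$$\operatorname{int}\{\mathcal R(M)\}\cap\mathcal J=\{V\in\mathcal J\mid f(V,M)\in\mathcal D\}.$$

The next two theorems concern the following class of objectives.

*Assumption 2:* The matrix $M$ is positive semidefinite, and its null space is spanned by $\mathbf 1$.

**Theorem 2:** For the classical PF problem under Assumptions 1 and 2, $\mathbf 1\in\operatorname{int}\{\mathcal R(M)\}$.

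**Theorem 3:** Let $m=2n-1$, $\widehat V_1,\dots,\widehat V_r\in\mathcal J$ and $\varepsilon>0$. The matrices $M\in\mathbb H^n$ satisfying

$$M\mathbf 1=0,\qquad M\in\mathcal D_\varepsilon,\qquad f(\widehat V_l,M)\in\mathcal D_\varepsilon\quad(l=1,\dots,r) \tag{7}$$

form a convex set. This set is non-empty if and only if some $M$ satisfying Assumption 2 has $\widehat V_1,\dots,\widehat V_r\in\operatorname{int}\{\mathcal R(M)\}$.

### C. Proofs

Call a nonzero matrix $D\in\mathbb H^n$ an *obstruction* at $V\ne0$ if

$$\mathcal A(D)=0,\qquad\langle D,M\rangle\le0,\qquad\Pi_VD\Pi_V\succeq0. \tag{8}$$

*Lemma 3:* For any $m$, a nonzero vector $V$ lies in $\operatorname{int}\{\mathcal R(M)\}$ if and only if there is no obstruction at $V$.

*Proof:* By Definition 1, a nonzero vector $U$ is non-recoverable exactly when it has a *competitor*: a matrix $W\succeq0$, different from $UU^*$, with $\mathcal A(W-UU^*)=0$ and $\langle W-UU^*,M\rangle\le0$.

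Suppose that $V$ is not an interior point. Then there are nonzero vectors $U_j\to V$ with competitors $W_j$. Since $\Pi_{U_j}U_j=0$, the matrix

$$D_j=\frac{W_j-U_jU_j^*}{\|W_j-U_jU_j^*\|_F}$$

is an obstruction at $U_j$. A subsequence converges to a matrix $D$ of norm one. As $\Pi_{U_j}\to\Pi_V$, the conditions (8) pass to the limit, and $D$ is an obstruction at $V$.

Conversely, let $D$ be an obstruction at $V$. By (5), $D=Z+T_V(h)$ with $Z\succeq0$. Put $U_t=V-th$. For $t>0$, identity (3) gives

$$U_tU_t^*+tD=VV^*+t^2hh^*+tZ\succeq0 .$$

This matrix is a competitor of $U_t$. Since $U_t\to V$ as $t\to0$, the point $V$ is not interior. ∎

*Proof of Theorem 1:* Fix $V\in\mathcal J$ and put $F=f(V,M)$. By Lemma 1, $FV=0$. Hence $F=\Pi_VF\Pi_V$, and $F\in\mathcal D$ means that $u^*Fu>0$ for all nonzero $u\perp V$. Since $F-M$ is a linear combination of the $M_i$,

$$\langle D,M\rangle=\langle D,F\rangle=\langle\Pi_VD\Pi_V,F\rangle\qquad\text{whenever }\mathcal A(D)=0. \tag{9}$$

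Suppose that $F\in\mathcal D$ and that $D$ satisfies (8). Write $\Pi_VD\Pi_V=\sum_ku_ku_k^*$ with $u_k\perp V$. Then (9) gives $\sum_ku_k^*Fu_k\le0$, so every $u_k$ is zero. By (5), $D$ lies in $\mathcal T_V$, where $\mathcal A$ is injective. Thus $D=0$, and there is no obstruction.

Suppose that $F\notin\mathcal D$, and take a nonzero $u\perp V$ with $u^*Fu\le0$. By Lemma 1, some $T\in\mathcal T_V$ has $\mathcal A(T)=\mathcal A(uu^*)$. The matrix $D=uu^*-T$ satisfies $\mathcal A(D)=0$ and $\Pi_VD\Pi_V=uu^*\neq0$. By (9), $\langle D,M\rangle=u^*Fu\le0$, so $D$ is an obstruction.

The theorem now follows from Lemma 3. ∎

*Proof of Theorem 2:* Lemma 2 gives $\mathbf 1\in\mathcal J$. Since $M\mathbf 1=0$, the gradient of $V^*MV$ vanishes at $\mathbf 1$. Hence $f(\mathbf 1,M)=M\in\mathcal D$, and Theorem 1 applies. ∎

*Proof of Theorem 3:* This deduction follows [1]. The sum of the two smallest eigenvalues of $A$ is the minimum of $u^*Au+v^*Av$ over orthonormal pairs $u,v$. It is therefore concave, and $\mathcal D_\varepsilon$ is convex. As $f$ is linear in $M$, the set (7) is convex.

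Assumption 2 says that $M\mathbf 1=0$ and $M\in\mathcal D$. By Theorem 1, the matrices sought are thus exactly the solutions of (7) with $\mathcal D$ in place of $\mathcal D_\varepsilon$. Every solution of (7) is such a matrix, and a large positive multiple of such a matrix solves (7). ∎

*Remark 1:* Theorem 2 uses Assumption 1 only to obtain $\det J(\mathbf 1)\ne0$. On a fixed connected graph, this determinant is a polynomial in the real and imaginary parts of the line and shunt admittances, and Lemma 2 shows that it is not identically zero. The conclusion therefore also holds for generic admittances with shunts. It persists when specifications are added, since these can only remove competitors.

### D. Redundant Specifications

It is remarked in [1] that the results extend to $m>2n-1$. Lemma 3 gives a precise form of Theorem 1 for every $m$, at the cost of one separating hyperplane. None of the proofs above depends on this subsection.

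*Proposition 1:* For any $m$, a nonzero vector $V$ lies in $\operatorname{int}\{\mathcal R(M)\}$ if and only if both of the following hold:

i) $\mathcal A$ is injective on $\mathcal T_V$.

ii) Some $F\in M+\operatorname{span}_{\mathbb R}\{M_1,\dots,M_m\}$ satisfies $FV=0$ and $F\in\mathcal D$.

*Proof:* The case $F\in\mathcal D$ in the proof of Theorem 1 used only (i) and (ii), so these are sufficient.

Conversely, suppose that there is no obstruction at $V$. If a nonzero $T\in\mathcal T_V$ had $\mathcal A(T)=0$, then $T$ or $-T$ would be an obstruction. This proves (i). The functionals $\langle\cdot,M_i\rangle$ therefore span the dual of $\mathcal T_V$, so some $F_0\in M+\operatorname{span}_{\mathbb R}\{M_i\}$ is orthogonal to $\mathcal T_V$. In $\mathbb R^{m+1}$, consider

$$\begin{aligned}\mathcal C&=\{(\mathcal A(Z),\langle Z,M\rangle)\mid Z\succeq0,\ ZV=0,\ \operatorname{trace}\{Z\}=1\},\\ \mathcal K&=\{(\mathcal A(T),\langle T,M\rangle-\sigma)\mid T\in\mathcal T_V,\ \sigma\ge0\}.\end{aligned}$$

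The set $\mathcal C$ is compact and convex, and $\mathcal K$ is a polyhedral cone. They are disjoint, because a common point would give the obstruction $Z-T$. Hence some linear functional $(\lambda,\mu)$ is positive on $\mathcal C$ and nonpositive on $\mathcal K$. It follows that $\mu\ge0$, and that $H=\mu M+\sum_i\lambda_iM_i$ is orthogonal to $\mathcal T_V$ and positive definite on $V^\perp$. For small $\eta>0$, the matrix $F=(H+\eta F_0)/(\mu+\eta)$ satisfies (ii). ∎

*Remark 2:* If $V\in\mathcal S$ and $V_1\ne0$, the first column of $T_V(h)$ determines $h\in\mathcal S$. For $m=2n-1$, condition (i) then says that $V\in\mathcal J$. Thus the intersection with $\mathcal J$ in Theorem 1 discards no interior point whose slack voltage is real and nonzero.

## IV. ILLUSTRATIVE EXAMPLES

*Example 1:* This example shows why the proof of Lemma 3 has to move the voltage vector. Join the slack bus to one PV bus by a line of impedance $\mathbf i$. The specifications are $W_{11}$, $W_{22}$ and $P_2=\operatorname{Im}\{W_{21}\}$. Take

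$$M=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad D=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

The only possible obstructions are the positive multiples of $D$. For $V=(1,V_2)^T$, the space $V^\perp$ is spanned by $u=(-\overline{V_2},1)^T$, and $u^*Du=-2\operatorname{Re}\{V_2\}$. Hence $V$ is interior exactly when $\operatorname{Re}\{V_2\}>0$.

At $V=(1,\mathbf i)^T$, the feasible set of (2) is a single point. So $V$ is recoverable despite the obstruction, and indeed $\det\{VV^*+tD\}=-t^2$. Formula (5) gives $h=(\mathbf i,1)^T/2$. The non-recoverable vectors $V-th$, $t>0$, have the angle $90^\circ+2\arctan(t/2)$ across the line.

*Example 2:* Replace the line in Example 1 by a resistor. For small $\theta\ne0$, the vectors $(1,e^{\mathbf i\theta})^T$ and $(1,e^{-\mathbf i\theta})^T$ give the same specifications but different matrices $VV^*$. At most one of them is recoverable, so $\mathbf 1$ is not interior for any $M$. Theorem 2 is therefore false if reactances are merely assumed nonnegative.

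## V. CONCLUSIONS

A nonzero voltage vector is interior to the recoverable set exactly when it admits no obstruction. This follows from one limit and one completed square. Where the Jacobian is non-singular, linear algebra turns the absence of obstructions into the matrix inequality of Madani, Lavaei and Baldick. Under Assumptions 1 and 2, one sum over the lines then gives exact recovery in a neighborhood of the flat profile. As in [1], the size of that neighborhood is not estimated.

## REFERENCES

[1] R. Madani, J. Lavaei, and R. Baldick, "Convexification of power flow problem over arbitrary networks," in *Proc. IEEE Conf. Decision and Control*, 2015.

[2] R. Madani, J. Lavaei, and R. Baldick, "Convexification of power flow equations in the presence of noisy measurements," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[3] Y. Zhang, R. Madani, and J. Lavaei, "Conic relaxations for power system state estimation with line measurements," arXiv:1704.00133.

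[4] M. Ashraphijuo, R. Madani, and J. Lavaei, "Inverse function theorem for polynomial equations using semidefinite programming," in *Proc. IEEE Conf. Decision and Control*, 2015.

[5] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, "On the local stability of semidefinite relaxations," *Math. Program.*, vol. 193, pp. 629–663, 2022. Statement numbers refer to the December 2018 version of arXiv:1710.04287.

[6] P. Hand, "Conditions for existence of dual certificates in rank-one semidefinite problems," arXiv:1303.1598.

[7] M. Wang, W. Xu, and A. Tang, "A unique 'nonnegative' solution to an underdetermined system: From vectors to matrices," arXiv:1003.4778.

[8] S. Oymak and B. Hassibi, "New null space results and recovery thresholds for matrix rank minimization," arXiv:1011.6326.

[9] J. Saunderson and V. Chandrasekaran, "Terracini convexity," arXiv:2010.00805.

[10] E. J. Candès, T. Strohmer, and V. Voroninski, "PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming," *Commun. Pure Appl. Math.*, vol. 66, no. 8, pp. 1241–1274, 2013.

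[11] B. D. H. Tellegen, "A general network theorem, with applications," *Philips Res. Rep.*, vol. 7, pp. 259–269, 1952.
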